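# Alternating paths and the branching of alternating trees

Claude

*Autonomous unpublished manuscript*

**1.** A *packing* in a finite family of sets is a subfamily with pairwise disjoint members. Passing to the intersection graph $G$ of the family, we use the same word for a set of pairwise nonadjacent vertices. An *alternating tree* in $G$ is a tree $T\subset G$, not necessarily induced, whose two color classes $X$ and $Y$ are packings of $G$ and in which every vertex of $Y$ has degree two. The members of $X$ are its *nodes* and those of $Y$ its *links*; necessarily $|X|=|Y|+1$. The tree *augments* a packing $D$ if $Y\subset D$, $X\cap D=\emptyset$, and $(D-Y)\cup X$ is a packing.

Edmonds [4, Corollary 2] proved that every nonmaximum packing is augmented by some alternating tree. For matchings the tree is a path, and the statement is Berge's theorem [1]. We ask how much the tree has to branch in general, and in particular when a path will do. Let the *branching number* $b(G)$ be the least integer $d\ge2$ such that, in every induced subgraph of $G$ (that is, in every subfamily), each nonmaximum packing is augmented by an alternating tree with all degrees at most $d$.

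Theorem 1 shows that the only obstacle to a degree bound is an induced subgraph with too many pendant vertices, and it gives a min-max formula for $b(G)$. Theorem 2 determines the exact range of Berge's theorem: $b(G)=2$ if and only if $G$ excludes three induced subgraphs, on 7, 9 and 11 vertices. Theorem 3 shows that for each $d\ge3$ no finite list will serve, and that deciding whether $b(G)\le d$ is coNP-complete. Theorem 4 characterizes the Hamiltonian graphs among the bipartite graphs which exclude the same three subgraphs. By complementation, the results on packings apply to covers in which each element lies in exactly two sets. General covers and weighted packings are not treated.

That $b(G)=2$ for claw-free graphs is the starting point of the algorithms of Minty [11] and Sbihi [13]. Later work on augmenting graphs [2], [5] studies the subgraph *induced* on $X\cup Y$, mostly in particular classes. I know of no earlier description, for any $d$, of the graphs with $b(G)\le d$. Trees with degree two on one side also occur in a theorem of Lovász [9], and in that setting their other degrees have been bounded from below [6].

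The closest results concern ordinary spanning trees. Duffus, Gould and Jacobson [3] proved that a connected graph with no induced claw or net has a Hamiltonian path. Maezawa and Ozeki [10] obtained a corresponding forbidden pair for spanning trees of degree at most $d$. Both theorems exclude the star $K_{1,d+1}$, so they give nothing for a bipartite graph unless its degrees are already at most $d$. Our lemma is a counterpart, for alternating trees and arbitrary degree bounds, of Lemma 3.2 in Kelmans' proof [8] of the first theorem. It shares with that lemma the plan of enlarging a piece of the tree while keeping a stock of reroutings inside it.

**2.** Write $T(x)$ for the degree of $x$ in a subgraph $T$, and $G[T]$ for the subgraph of $G$ induced on the vertices of $T$. A *rearrangement* of an alternating tree is an alternating tree with the same nodes and the same links. It augments the same packings. Let $f$ assign a positive integer to each vertex of $G$. An alternating tree $T$ *obeys* $f$ if $T(x)\le f(x)$ at every node $x$.

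A *brush* is an alternating tree $R$ whose nodes are divided into a nonempty *core* $K$ and a set $L$ of *tips*, each tip having exactly one neighbor in $G[R]$. Any rearrangement $R'$ of $R$ has $2(|K|+|L|-1)$ edges, and exactly $|L|$ of them meet tips. Hence
$$\sum_{x\in K}R'(x)=2|K|+|L|-2 .$$
The brush is *overloaded* if this number exceeds $\sum_{x\in K}f(x)$. In that case no rearrangement of it obeys $f$.

**THEOREM 1.** *For a graph $G$ and a positive integer function $f$ on its vertices, the following are equivalent:*

(1) *in every induced subgraph of $G$, each nonmaximum packing is augmented by an alternating tree which obeys $f$;*

(2) *$G$ contains no overloaded brush;*

(3) *every alternating tree in $G$ has a rearrangement which obeys $f$.*

*Moreover, given any $G$, $f$ and alternating tree $T$, one can find in polynomial time either a rearrangement of $T$ obeying $f$ or an overloaded brush in $G[T]$.*

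PROOF THAT (3) IMPLIES (1) AND (1) IMPLIES (2). The first implication is immediate from Edmonds' theorem.

For the second, let $R$ be an overloaded brush with nodes $X$ and links $Y$. Then $Y$ is a nonmaximum packing of $G[R]$. Suppose a tree $T$, with nodes $X'\subset X$ and links $Y'\subset Y$, augments it in $G[R]$. Every neighbor of $X'$ in $G[R]$ lies in $Y'$. If $X'\ne X$, root $R$ at a node outside $X'$. The members of $X'$ have distinct parents, so $|Y'|\ge|X'|$, which is impossible. Thus $X'=X$ and $Y'=Y$. So $T$ is a rearrangement of $R$ and does not obey $f$.

**3. LEMMA.** *Let $T$ be an alternating tree with a node $c$ such that $T(c)=f(c)+1$, and with $T(x)\le f(x)$ at all other nodes. Then one can find in polynomial time either a subtree of $T$ which is an overloaded brush, or else a node $u$ with $T(u)<f(u)$ and a rearrangement $T'$ such that*
$$T'(c)=T(c)-1,\qquad T'(u)=T(u)+1,\qquad T'(x)=T(x)\ \text{ for } x\ne c,u .$$

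PROOF OF THE LEMMA. Root $T$ at $c$. Each link has exactly one child. For a node $x\neq c$, let $p(x)$ be its parent.

Beginning with $K=\{c\}$, we enlarge a set $K$ of nodes one node at a time. Each $x\in K-\{c\}$ will have its grandparent in $K$ and will satisfy $T(x)=f(x)$. Let $R$ be the subtree of $T$ formed by the members of $K$, their children and their grandchildren, and let $L$ be the set of nodes of $R$ outside $K$. The members of $L$ are leaves of $R$, and all other vertices of $R$ have the same degree in $R$ as in $T$. In particular,
$$\sum_{x\in K}R(x)=1+\sum_{x\in K}f(x).\tag{$*$}$$

For every $t\in L$ and every link $y\ne p(t)$ of $R$, we keep a spanning forest $Q(y,t)$ of $G[R]$ such that

(i) each $x\in K$ has degree $f(x)$;

(ii) each $x\in L$ is joined to $p(x)$ and to nothing else;

(iii) $y$ has degree one and every other link has degree two;

(iv) there are exactly two components, one containing $y$ and the other containing $t$.

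When $K=\{c\}$, take $Q(y,t)=R-cy$.

If no $e\in L$ has a neighbor in $G[R]$ other than $p(e)$, then $R$ is a brush with core $K$. It is overloaded by $(*)$, and we stop.

Otherwise some $e\in L$ is adjacent in $G$ to a vertex $z\ne p(e)$ of $R$. Since the nodes form a packing, $z$ is a link. By (iii) and (iv),
$$R'=Q(z,e)+ze$$
is a rearrangement of $R$. Its degrees are those of $R$, except that $c$ has lost one and $e$ has gained one. It contains the edge $xp(x)$ for every $x\in L$.

Suppose $T(e)<f(e)$. Replace the edges of $R$ in $T$ by those of $R'$. One subtree has been exchanged for another tree on the same vertices, so the result is a tree. It is the required $T'$, with $u=e$.

Suppose instead that $T(e)=f(e)$. We add $e$ to $K$. Let $y_i$, for $1\le i\le f(e)-1$, be the children of $e$, let $e_i$ be the child of $y_i$, and let $E$ be the union of the paths $ey_ie_i$. The new subtree is $R\cup E$, and in the new $L$ the nodes $e_i$ take the place of $e$. The tree $R'\cup E$ has degree $f(x)$ at each $x$ of the old $K$, and degree $f(e)+1$ at $e$. The new forests are as follows.

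| link $y$ | node $t$, with $y\ne p(t)$ | new forest |
|---|---|---|
| $y=y_i$ | any $t\ne e_i$ in the new $L$ | $(R'\cup E)-ey_i$ |
| $y$ in $R$ | $t$ in the old $L$, $t\ne e$ | $Q(y,t)\cup E$ |
| $y$ in $R$, $y\ne p(e)$ | $t=e_i$ | $Q(y,e)\cup E$ |
| $y=p(e)$ | $t=e_i$ | $(R'\cup E)-ep(e)$ |

The four lines exhaust the pairs $(y,t)$. Each gives a forest with two components in which $e$ has degree $f(e)$, and (i), (ii), (iii) hold for the new $K$ and $L$.

It remains to check that $y$ and $t$ are separated. In the first line the component of $y$ is the single edge $y_ie_i$. In the second line the separation is inherited. In the last two lines $t$ lies in the component of $e$, and $y$ does not.

If $T$ has $n$ vertices, the process stops within $n$ steps, and each step builds at most $n^2$ forests. The lemma is proved.

**4.** PROOF OF THEOREM 1. It suffices to prove the final assertion, since it shows that (2) implies (3). We use induction on the number of links. A tree without links is a single node and obeys $f$.

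Otherwise let $e$ be a leaf of $T$; it is a node. Let $y$ be its neighbor in $T$, and $c$ the other neighbor of $y$ in $T$. Applied to $T-\{e,y\}$, the induction yields either an overloaded brush or a rearrangement obeying $f$. In the second case restore the path $cye$. This gives a rearrangement of $T$ in which only $c$ can exceed its bound, and only by one. If it does, apply the lemma. Altogether the lemma is used at most once for each link, and the theorem is proved.

Taking $f$ constant gives the formula.

**COROLLARY 1.** *The branching number $b(G)$ is the larger of $2$ and*
$$\max\ \Big\lceil\, 2+\frac{|L|-2}{|K|}\,\Big\rceil ,$$
*where the maximum is over the brushes in $G$, with core $K$ and tips $L$.*

A *long star* with $s$ rays is obtained from $K_{1,s}$ by subdividing each edge once. Let $s(G)$ be the greatest number of rays of an induced long star in $G$.

**COROLLARY 2.** $\ s(G)\le b(G)\le\max\{2,\,s(G)+1\}$.

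PROOF. An induced long star is a brush whose core is its center. This gives the first inequality.

For the second we adapt the usual argument for spanning trees in graphs without large induced stars (cf. [7]). Root an alternating tree at a node, and choose a rearrangement in which the sum of the depths is greatest. Let a node $x$ have children $y_1,\dots,y_r$, and let $e_i$ be the child of $y_i$. If $y_i$ were adjacent to $e_j$ with $j\ne i$, replacing $xy_i$ by $e_jy_i$ would increase the sum. So $x$, the $y_i$ and the $e_i$ induce a long star. Hence $r\le s(G)$, and $x$ has degree at most $s(G)+1$.

**5.** For $k\ge1$, let $M_k$ consist of a path $x_0y_1x_1\cdots y_{k+1}x_{k+1}$, a vertex $z$ joined to $x_1,\dots,x_k$, and a vertex $e$ joined only to $z$. These graphs form one of Tucker's families of obstructions to the consecutive ones property [15]. The graph $M_1$ is the long star with three rays.

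**THEOREM 2.** *Every nonmaximum packing in every induced subgraph of $G$ is augmented by an alternating path, not necessarily induced, if and only if $G$ has no induced $M_1$, $M_2$ or $M_3$.*

PROOF. By Theorem 1 with $f=2$, paths suffice exactly when no brush has three or more tips. An induced $M_k$ is spanned by a brush with tips $x_0,x_{k+1},e$, namely the path together with the edges $x_1z$ and $ze$. So the condition is necessary.

Conversely, let $R$ be a brush with distinct tips $e_1,e_2,e_3$, and let $z_i$ be the neighbor of $e_i$ in $R$. As $R$ has at least four nodes, no link is joined to two tips. Thus the $z_i$ are distinct, and removing the six vertices $e_i,z_i$ from $R$ leaves a tree which contains a neighbor of each $z_i$. Among the vertices of that tree, choose a minimal set $W$ such that $G[W]$ is connected and contains a neighbor of each $z_i$.

If $|W|\ge2$, every vertex which is not a cut vertex of $G[W]$ is, by minimality, the only neighbor in $W$ of some $z_i$. So there are at most three such vertices.

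It follows that no block of $G[W]$ has more than three vertices. Indeed, for each cut vertex $v$ in a given block, take a component of $G[W]-v$ which misses the block, and in it a vertex farthest from $v$. This is not a cut vertex, it lies outside the block, and different $v$ give different vertices. Since $G[W]$ is bipartite, we conclude that it is a tree with at most three leaves.

If there are three leaves, each is the only neighbor in $W$ of one of the $z_i$. Then $W\cup\{z_1,z_2,z_3\}$ induces a subdivided claw with all three rays of length at least two, and this contains an induced $M_1$.

Otherwise $G[W]$ is a path, possibly a single vertex. After renumbering,
$$P=e_1z_1Wz_2e_2$$
is an induced path. The link $z_3$ is adjacent to at least one node of $P$, but to no link of $P$ and to neither end. Take a maximal run of consecutive nodes of $P$ adjacent to $z_3$, say $k$ of them. Extend it along $P$ to the next node on each side, and add $z_3$ and $e_3$. The result is an induced $M_k$. If $k\le 3$ we are done. If $k\ge4$, the vertices $z,\ x_1,y_1,\ x_2,y_3,\ x_k,y_{k+1}$ of $M_k$ induce $M_1$. This proves the theorem.

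In $M_k$, any two of $x_0,x_{k+1},e$ are connected by a path avoiding the neighborhood of the third. So Berge's theorem holds in all graphs without asteroidal triples. The theorem also settles the classes defined by one excluded subgraph.

**COROLLARY 3.** *All graphs with no induced copy of a given graph $J$ have branching number $2$ if and only if $J$ is a proper induced subgraph of $M_1$.*

PROOF. If $J$ is not an induced subgraph of $M_1$, then $M_1$ is a counterexample. If $J=M_1$, then $M_2$ is one. For in $M_2$, among any three neighbors of a vertex there are two with nested neighborhoods, so no vertex is the center of an induced $M_1$.

For the converse, deleting one vertex from $M_1$ gives one of three graphs. In $M_k$, $k\ge2$, these are induced by
$$\{x_0,y_1,\,y_{k+1},x_{k+1},\,z,e\},\qquad\{x_0,y_1,x_1,y_2,x_2,\,e\},\qquad\{x_0,y_1,x_1,y_2,z,e\}.$$
So a proper induced subgraph of $M_1$ occurs in each of $M_1,M_2,M_3$, and Theorem 2 applies.

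**6.** By Theorem 2, whether $b(G)=2$ can be decided in polynomial time. For larger degrees the brushes cannot be reduced in the same way.

**THEOREM 3.** *For each fixed $d\ge3$, deciding whether $b(G)\le d$ is coNP-complete, even for graphs with $s(G)=d$. The class of graphs with $b(G)\le d$ has infinitely many minimal forbidden induced subgraphs.*

PROOF. By Theorem 1, an overloaded brush certifies that $b(G)>d$, so the problem is in coNP.

Satisfiability is NP-complete when each variable occurs at most three times [14]. After removing variables which occur with only one sign, together with their clauses, we may suppose that each literal occurs at most twice. Given such a formula with $m\ge1$ nonempty clauses, construct $G$ as follows.

Take vertices $x_0,\dots,x_m$. For $1\le i\le m$, take vertices $y_i$ and $z_i$, each joined to both $x_{i-1}$ and $x_i$. Take a set $E_i$ with one vertex for each literal of the $i$th clause, and make $E_i\cup\{z_i\}$ a clique. Join any two vertices which represent opposite literals. Finally attach $d-1$ pendant paths of length two to each of $x_0$ and $x_m$, and $d-3$ to every other $x_j$.

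In a bipartite induced subgraph of $G$, every vertex other than the $x_j$ has degree at most three. Also $y_i$ and $z_i$ cannot both be middle vertices of rays of an induced long star, since every neighbor of $y_i$ is a neighbor of $z_i$. Hence $s(G)\le d$. The pendant paths at $x_0$, together with $z_1$ and a vertex of $E_1$, show that $s(G)=d$.

Suppose the formula is satisfiable, and choose in each $E_i$ a vertex $e_i$ representing a true literal. The path $x_0y_1x_1\cdots y_mx_m$, the paths $x_iz_ie_i$ and the pendant paths form a brush with core $\{x_0,\dots,x_m\}$. Its number of tips is
$$m+2(d-1)+(m-1)(d-3)=(d-2)(m+1)+3,$$
so $b(G)>d$ by Corollary 1.

Now let $T$ be any alternating tree in $G$. Only the $x_j$ can have degree greater than $d$ in $T$. Call an index $i$ *full* if $y_i$ and $z_i$ are both links of $T$. In that case $T$ contains the path $x_{i-1}y_ix_i$, so $z_i$ is joined in $T$ to exactly one of $x_{i-1},x_i$ and to one node in $E_i$. Moving the first of these edges to the other of $x_{i-1},x_i$ gives a rearrangement.

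Suppose some index $t$ is not full. Join $z_i$ to $x_i$ for each full $i<t$, and to $x_{i-1}$ for each full $i>t$. A pair $\{y_i,z_i\}$ now sends two edges to a node $x_j$ only if $i=j<t$ or $i=j+1>t$. These cases cannot both occur for the same $j$, and neither occurs for $j=0$ or $j=m$. So the pairs contribute at most one to the degree of a node $x_0$ or $x_m$, and at most three to that of any other node $x_j$. Counting the pendant paths, all degrees are at most $d$.

Therefore, if $b(G)>d$, Theorem 1 gives an alternating tree for which every index is full. Its nodes include a vertex of each $E_i$, and no two of these represent opposite literals. So the formula is satisfiable, and the reduction is complete.

For the last assertion, let the $m$ clauses be $m$ different variables. Then $b(G)>d$. By the argument just given, an induced subgraph with branching number greater than $d$ must contain all of $y_1,\dots,y_m$. Thus there are minimal forbidden induced subgraphs of arbitrarily large order.

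**7.** The lemma changes the degrees of only two nodes, and this allows paths to be closed into cycles. Kelmans [8] makes the same use of his lemma.

**THEOREM 4.** *Let $G$ be a bipartite graph with at least four vertices and no induced $M_1$, $M_2$ or $M_3$. Then $G$ has a Hamiltonian cycle if and only if it is connected and each of its edges lies in a perfect matching.*

PROOF. A Hamiltonian cycle of $G$ is the union of two perfect matchings, and deleting the ends of a chord leaves two paths of even order. So the condition is necessary.

For sufficiency, fix a perfect matching $N$. Each edge outside $N$ lies in another perfect matching, and hence on an $N$-alternating cycle. So there is a cycle whose vertex set is a union of edges of $N$. Let $Z$ be a longest one, and suppose it is not Hamiltonian.

Some edge joins a vertex $c$ of $Z$ to a vertex outside $Z$, and this edge is not in $N$. Follow an $N$-alternating cycle from $c$ along this edge until it first returns to $Z$, at a vertex $v$. Here $v\ne c$, because the alternating cycle also passes through the $N$-partner of $c$, which lies on $Z$. The path $P$ so obtained begins and ends with edges outside $N$. Hence it has odd length, and its inner vertices form a nonempty union of edges of $N$.

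If $cv$ is an edge of $Z$, replacing it by $P$ contradicts the choice of $Z$. Otherwise $(Z\cup P)-v$ is an alternating tree whose nodes are its vertices in the color class of $c$. The node $c$ has degree three, the three leaves are neighbors of $v$, and all other degrees are two. By the proof of Theorem 2, no brush in $G$ is overloaded for $f=2$. The lemma therefore rearranges this tree into a path whose ends are two of the three leaves. Joining both ends to $v$ gives a cycle through all the vertices of $Z\cup P$. This again contradicts the choice of $Z$, and the theorem is proved.

In particular, the theorem applies to every bipartite graph on at least four vertices with no induced matching of three edges. It also gives an analog for packings of the level transformations of Norman and Rabin [12].

**COROLLARY 4.** *Let $G$ be any graph with no induced $M_1$, $M_2$ or $M_3$. Then any maximum packing of $G$ can be carried to any other through a sequence of maximum packings, in which each step exchanges the two ends of an edge or the two color classes of an even cycle.*

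PROOF. Let $D\ne D'$ be maximum packings. For $X\subset D'-D$, let $\Gamma(X)\subset D-D'$ be the set of neighbors of $X$ in $D$. Since $(D-\Gamma(X))\cup X$ is a packing, $|\Gamma(X)|\ge|X|$, and equality holds for $X=D'-D$.

Choose a minimal nonempty $X$ for which equality holds, and let $H$ be the bipartite graph induced on $X\cup\Gamma(X)$. Every nonempty proper subset of $X$ has more neighbors in $H$ than members. Hence $H$ is connected, and by Hall's theorem each of its edges lies in a perfect matching. So $H$ is a single edge or, by Theorem 4, has a Hamiltonian cycle. The exchange along this edge or cycle gives the maximum packing $(D-\Gamma(X))\cup X$, which differs from $D'$ in fewer vertices than $D$ does. The corollary follows by induction.
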